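# Physics Informed Learning with Taylor-Coded Initial Conditions:

Claude

*Autonomous unpublished manuscript*

## A fourth-power lower bound for gradient descent on shallow tanh and low-pass kernel models

### Abstract

Physics informed neural networks (PINNs) often return the trivial solution when an oscillator completes many periods. Zhao et al. proposed hard-coding the initial conditions as $u=A+Bt+t^2h$ and stretching time. We study how far such changes can speed up training for an undamped oscillator of frequency $\omega$, using the integrated residual loss and uniform error.

First, stable gradient descent on this ansatz needs $\Omega(\omega^4)$ steps, whatever the stretch. This holds for nonlinear training of one-hidden-layer tanh networks of any width whose output layer starts at zero. It also holds for zero-initialized stationary kernel models with non-increasing spectral density.

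Second, for a fixed kernel of this kind with bounded density and a suitable stretch, the order $\omega^4$ is attained, while soft initial conditions need only $O(\omega^2)$ steps. If the density is also smooth at zero, the hard-coded iterate between these two scales is uniformly close to $\exp(-\mu nt^4)$ after $n$ steps. It therefore collapses to the trivial solution.

Third, we consider all linear models and quadratic physics losses chosen from an expert's frequency estimate with large error $\Delta$. The optimal number of steps, with one stable step size for all candidate frequencies, has order $\Delta^2/\min(\Delta,\log E)$. Here $E\ge\Delta^4$ bounds the dynamic range of the loss.

## Introduction

PINNs place a differential equation in the training loss of a neural network [2]. They are hard to train on solutions with many oscillations, and one response is to train on consecutive time windows [3]. In their study of lathe vibration with expert-supplied equations, Zhao et al. [1] describe the failure as a decaying region followed by a flat region. They add two modifications to windowed training. The first builds the initial conditions into the model through a Taylor expansion, following [4], in order to keep the network away from the trivial solution. The second stretches the time axis.

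Earlier theory explains slow training through the tangent kernel [5] and through conditioning [6, 7]. For Fourier features and the advection equation, De Ryck et al. [6] find a condition number quadratic in the speed. They remove this growth with a preconditioner built from the exact operator, and give an example where hard constraints improve conditioning. Closest to our question, Yepes and Protopapas [8] observe that an initial-condition gate rescales the tangent kernel and that a growing gate emphasizes late times. Bounded gates are already used in practice [9, 10].

A condition number concerns the worst residual, so it does not by itself force a given initial value problem to train slowly. To our knowledge, no earlier work determines the number of steps for the Taylor ansatz, or the best number over all linear architectures. We make three contributions:

- We prove an $\Omega(\omega^4)$ lower bound for stable gradient descent on the Taylor ansatz, uniformly over the stretch. It covers shallow tanh networks and low-pass stationary kernel models, started from zero output weights.
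- For fixed regular kernels and a stretch proportional to $\omega$, we show that this order is exact and identify the profile of the failing iterate. A bounded gate lowers the count to $O(\omega^2)$.
- We determine, up to constants, the best count for constant-step gradient descent over all linear designs that serve a band of frequencies around an expert's estimate.

## Background: Hard-Coding, Stretching and Training

Consider the spring mass system

$$u_{tt}+\omega^2u=0\ \text{ on }[0,1],\qquad u(0)=1,\quad u_t(0)=0,\tag{1}$$

with $\omega\ge8\pi$. In windowed training, $[0,1]$ is the first window. We say that $u$ *solves* (1) if $\sup_t|u(t)-\cos\omega t|\le1/4$.

For a network $N$ and a stretch $k>0$, equations (8) and (9) of [1] give the model

$$u=1+s^2N(s),\qquad s=kt.\tag{2}$$

Put $x=\omega t$, $b=\omega/k$ and $\mathcal L=\partial_x^2+1$. Then $u=1+x^2h(x)$ with $h(x)=b^{-2}N(x/b)$. Up to a constant factor, the PINN loss is

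$$Loss=\frac12\int_0^\omega(\mathcal Lu)^2\,dx.\tag{3}$$

The factor is immaterial, because we measure step sizes against the curvature of the loss.

In the *kernel regime*, $h$ is linear in its parameters. For a stationary kernel with spectral density $\sigma$, we write

$$h_\theta(x)=\int e^{i\xi x}\sqrt{\sigma(\xi)}\,\theta(\xi)\,d\xi,\qquad\theta\in L^2(\mathbb R),\quad\theta(-\xi)=\overline{\theta(\xi)}.$$

This is an infinitely wide Fourier feature network whose output layer is trained. The loss becomes $\frac12\|S\theta-y\|^2$, where $S\theta=\mathcal L(x^2h_\theta)$ and $y=-1$. Let $\Lambda=\|S\|^2$. We use the following conditions.

- **Spectral bias.** The density $\sigma$ is even, integrable, non-increasing on $(0,\infty)$ and has positive mass, and $\xi^4\sigma(\xi)$ is bounded. Gaussian kernels and Matérn kernels of smoothness at least $3/2$ qualify. The class is closed under stretching and sums.
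- **Stability.** After $n$ steps from $\theta_0=0$, the method returns $\theta_n=q(S^*S)S^*y$. The polynomial $R(z)=1-zq(z)$ has degree at most $n$ and satisfies $|R|\le1$ on $[0,\Lambda]$. Examples are Chebyshev acceleration and gradient descent with steps in $[0,2/\Lambda]$.
- **Matched stretch.** The network $N$ has a fixed bounded density $\sigma_0$ with spectral bias. We take $k=\kappa\omega_0$, where the expert's estimate $\omega_0$ satisfies $|\omega-\omega_0|\le\omega_0/2$, and $\kappa$ is fixed with $\sigma_0(5/\kappa)>0$.

Constants $c,C>0$ are absolute, except that under matched stretch they may depend on $\sigma_0$ and $\kappa$.

## Training Cost Under Hard-Coding

The factor $x^2$ makes the loss very sensitive to late values of $h$, which forces a small step size. Yet $h$ must change by a constant amount in the first period. The following lemma measures the sensitivity.

**Lemma 1.1** Every interval $Q\subset[\omega/4,\omega]$ of length $\omega/4$ carries a probability density $m_Q$ such that, for all $h\in H^2(0,\omega)$,

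$$\Big(\int m_Q\,h\Big)^2\le1536\,\omega^{-5}\,\|\mathcal L(x^2h)\|^2_{L^2(0,\omega)}.\tag{4}$$

Our first theorem involves no linearization.

**Theorem 1** Let $N(s)=\alpha\big(a_0+\sum_{j=1}^Wa_j\tanh(w_js+\beta_j)\big)$, with any width $W$, scale $\alpha>0$ and stretch $k$. Start from $a=0$ and arbitrary hidden weights. Train $(a,w,\beta)$ on (3) by gradient descent with step $\eta$. Suppose that, for some $\delta\in(0,1]$, the Hessian of the loss is at most $(2-\delta)/\eta$ on the segments joining successive iterates. Then

$$|u_n(t)-1|\le400\sqrt{n/\delta}\;t^2\qquad\text{for all }t\in[0,1].\tag{5}$$

In particular, solving (1) requires $n\ge c\,\delta\,\omega^4$. For a tanh network of any depth whose last hidden layer has width $W$, the same hypotheses give $n\ge c\,\delta\,\omega^4/(W+1)$.

**Theorem 2** In the kernel regime, suppose that $\sigma$ has spectral bias. It may depend on $\omega$ in any way. If gradient descent with steps in $[0,2/\Lambda]$ solves (1) with model (2) after $n$ steps, then $n\ge c\,\omega^4$. For any stable method, $n\ge c\,\omega^2$.

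A budget of $n$ gradient steps therefore allows only $O(n^{1/4})$ periods in the first window. The proofs are in Appendices A and B.

## Failure of the Taylor Ansatz: Analysis and Solution

We compare (2) with two models that use the same network and stretch. The *soft* model is $u=N(s)$, with $\frac12(u(0)-1)^2+\frac12u_x(0)^2$ added to (3). The *bounded gate* model keeps the initial conditions exact:

$$u=1+\frac{s^2}{1+s^2}\,N(s).\tag{6}$$

Each has a loss of the form $\frac12\|S\theta-y\|^2$, with its own $S$, $y$ and $\Lambda$.

**Theorem 3** Assume matched stretch and let $\omega$ be sufficiently large. Gradient descent with step $1/\Lambda$ solves (1) for all $n\ge C\omega^4$ with model (2). With the soft or bounded gate model, it does so for all $n\ge C\omega^2$. A stable accelerated method lowers these counts to $C\omega^2$ and $C\omega$, respectively.

Both bounds of Theorem 2 are thus sharp. The next theorem shows what the Taylor model does after the other two have converged.

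**Theorem 4** Assume matched stretch and $\sigma_0(\xi)=\sigma_0(0)+O(\xi^2)$. Train (2) by gradient descent with step $1/\Lambda$, and put $\mu=2\pi\sigma(0)\omega^4/\Lambda$. Then $c\le\mu\le C$, and for $1\le n\le\omega^4$,

$$\sup_{t\in[0,1]}\big|u_n(t)-e^{-\mu nt^4}\big|\le C\Big[\Big(\frac{\omega^2}{n}\Big)^{3/4}+\Big(\frac n{\omega^4}\Big)^{1/8}\Big].\tag{7}$$

For $\omega^2\ll n\ll\omega^4$, the iterate has a decaying region of length about $n^{-1/4}$, followed by a flat region. Its $L^2(0,1)$ norm tends to zero, so the failure also appears in mean squared error. In this regime the Taylor ansatz produces the collapse it was meant to prevent. The proofs are in Appendix C.

## Optimal Training Under a Misspecified Frequency

Could a different gate, architecture or loss weighting do much better than (6)? A model built from the exact frequency can contain the solution from the start. We therefore fix the design from an expert's estimate $\omega_0$, and ask it to train on every equation (1) with

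$$\omega\in I=[\omega_0-\Delta,\ \omega_0+\Delta],\qquad100\le\Delta\le\omega_0/2.$$

A *linear design* consists of a model $u_\theta=p+J\theta$ and losses $Loss_\omega(\theta)=\frac12\|S_\omega\theta-y_\omega\|^2$. Here $p\in C[0,1]$ and the bounded linear map $J$ from a Hilbert space to $C[0,1]$ do not depend on $\omega$. The bounded operator $S_\omega$ and the vector $y_\omega$ are affine in $\omega^2$, and the norm is a Hilbert norm. This covers every linearized architecture, gate and stretch, with soft or hard conditions and any fixed collocation weights.

The design has *dynamic range* at most $E\ge e$ if

$$\|u_\theta-\cos\omega t\|_{L^2(0,1)}^2\;Loss_\omega(0)\le E\;Loss_\omega(\theta)\qquad\text{for all }\theta\text{ and all }\omega\in I.\tag{8}$$

In words, reducing the loss by a factor $E$ guarantees error at most one. By Duhamel's formula, every hard-coded model with $p=1$ and the unweighted loss satisfies (8) with $E=(\omega_0+\Delta)^2$.

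**Theorem 5** Run gradient descent from zero with one step size $\eta\le2/\max_{\omega\in I}\|S_\omega\|^2$.

(a) Suppose a linear design of dynamic range at most $E$ has $L^2$ error at most $1/4$ at step $n$ on at least half of $I$. Then

$$n\ge c\,\frac{\Delta^2}{\min(\Delta,\log E)}.$$

(b) If $E\ge\Delta^4$, there is such a design and step size that solves (1) for every $\omega\in I$ once $n\ge C\Delta^2/\min(\Delta,\log E)$.

When $\Delta=\omega_0/2$, the bounded gate is therefore within a logarithm of every linear design with polynomial dynamic range.

The design in (b) passes the trainable function through the expert's oscillator, damped at a rate equal to the expert's error. It also weights the residual by a decaying exponential. These ingredients come from shifted preconditioning [12] and causal training [11]; see [13] for preconditioning by a nearby equation. The theorem shows that their combination has the optimal order. Its proof is in Appendix D.

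## Conclusion

For zero-initialized shallow tanh networks and low-pass stationary kernels, no stretch brings stable gradient descent on the Taylor ansatz below order $\omega^4$. Under matched stretch, a bounded gate achieves order $\omega^2$. Theorem 5 gives the limit for all linear designs that share one step size across a band.

The results concern the undamped equation and the integrated loss. The matching upper bounds are for linear models only. We do not treat Adam, so there is no conflict with the experiment in [1], which uses Adam and applies both modifications together.

# Appendix

## A. Proof of Lemma 1.1 and Theorem 1

*Proof of Lemma 1.1*

Write $Q=[x_*,x_*+\omega/4]$ and $\lambda=8\pi/\omega\le1$. On $Q$, let $\chi(x)=1-\cos\lambda(x-x_*)$. Both $\chi$ and $\chi'$ vanish at the endpoints, and

$$\mathcal L\chi=1-(1-\lambda^2)\cos\lambda(x-x_*)\ge0,\qquad\int_Q\mathcal L\chi=\frac\omega4,\qquad\|\chi\|^2=\frac32\cdot\frac\omega4.$$

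Set $Z=\int_Qx^2\mathcal L\chi\ge(\omega/4)^3$ and $m_Q=x^2\mathcal L\chi/Z$. Integration by parts gives

$$\int m_Qh=Z^{-1}\int_Q\chi\,\mathcal L(x^2h).$$

Cauchy–Schwarz now gives (4), since $\|\chi\|^2/Z^2\le\frac32(4/\omega)^5$. ∎

*Proof of Theorem 1*

We first bound the parameter displacement by the decrease of the loss, as is done for gradient flow in [14]. The Hessian bound gives

$$Loss(\theta_{i+1})\le Loss(\theta_i)-\frac\delta{2\eta}|\theta_{i+1}-\theta_i|^2.$$

The initial loss is $\omega/2$. Summing and applying Cauchy–Schwarz, the output weights at step $n$ satisfy

$$|a|^2\le n\eta\omega/\delta.\tag{9}$$

Write $h=\sum_{j=0}^Wa_jg_j$ at step $n$. Here $g_0=\alpha b^{-2}$ is constant, and for $j\ge1$ we have $g_j=g_0\tanh z_j$ with $z_j$ affine in $x$. The block of the Hessian belonging to $a$ is the Gram matrix of the functions $\mathcal L(x^2g_j)$, and it is at most $2/\eta$. Apply (4) to $\sum_jv_jg_j$ and maximize over unit vectors $v$. This gives

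$$\sum_j\Big(\int m_Qg_j\Big)^2\le\frac{3072}{\eta\,\omega^5}.\tag{10}$$

Take $Q_1=[\omega/4,\omega/2]$ and $Q_2=[3\omega/4,\omega]$, and fix $j\ge1$. By the mean value theorem, $\int m_{Q_i}g_j=g_j(x_i)$ for some $x_i\in Q_i$. Linear extrapolation from $x_1,x_2$ gives, for $x\in[0,\omega]$,

$$|z_j(x)|\le\Big(1+\frac{2\operatorname{dist}(x,[x_1,x_2])}{x_2-x_1}\Big)\max_i|z_j(x_i)|\le5\max_i|z_j(x_i)|.$$

Since $\tanh5z\le5\tanh z$ for $z\ge0$, it follows that $|g_j(x)|\le5\max_i|\int m_{Q_i}g_j|$. This also holds for $j=0$. By (10),

$$\sum_jg_j(x)^2\le\frac{153600}{\eta\,\omega^5}.$$

Together with (9), this gives $h(x)^2\le153600\,n/(\delta\omega^4)$. Since $u_n-1=\omega^2t^2h$, inequality (5) follows. At $t=\pi/\omega$, solving (1) requires $|u_n-1|\ge7/4$, so $n\ge c\delta\omega^4$.

For a deep network, (9) and (10) are unchanged, and $|g_j|\le g_0$. The term $j=0$ of (10) gives $\sum_jg_j(x)^2\le3072(W+1)/(\eta\omega^5)$. We conclude in the same way. ∎

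## B. Proof of Theorem 2

Write $\hat h(\xi)=\int h(x)e^{-i\xi x}dx$, and call the support of $\hat h$ the spectrum of $h$. We use two standard facts.

**(F1)** Suppose a real $h\in L^2(\mathbb R)$ has spectrum in a set where $\sigma\ge\sigma_1>0$. Then $h=h_\theta$ for $\theta=\hat h/(2\pi\sqrt\sigma)$, and $\|\theta\|^2\le\|h\|^2/(2\pi\sigma_1)$. This is Plancherel's theorem.

**(F2)** Suppose $g$ is bounded, has spectrum in $[-a,a]$, and satisfies $g(0)=g'(0)=0$. Then $g/x^2$ lies in $L^2(\mathbb R)$ and has spectrum in $[-a,a]$. This follows from the Paley–Wiener theorem.

Put $\tau=\Lambda\max_{[0,\Lambda]}|q|$. For gradient descent, $q(z)=\sum_i\eta_i\prod_{j<i}(1-\eta_jz)$, so $\tau\le2n$. For any stable method, Markov's inequality gives $|R'|\le2n^2/\Lambda$ on $[0,\Lambda]$, so $\tau\le2n^2$. It is therefore enough to prove $\tau\ge c\omega^4$.

Let $F(\rho)=\int_0^\rho\sigma$, which is concave. Multiplying $\sigma$ by a constant and rescaling the argument of $R$ changes neither $u_n$ nor $\tau$. So we may assume $F(1)=1$. Choose $\rho_0\in(0,1)$ with $F(\rho_0)=1/2$. Monotonicity gives $\sigma(1)\le1$, and $\sigma\ge1/2$ on $(0,\rho_0]$.

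*Step 1: the parameters must move.* On $[2,4]$ we have $\cos x\le0$. If $u_n$ solves (1), then $h_{\theta_n}\le-3/64$ on this interval. On the other hand,

$$\Big(\frac12\int_2^4h_\theta\Big)^2\le\|\theta\|^2\int\min(1,\xi^{-2})\,\sigma(\xi)\,d\xi\le4\|\theta\|^2.$$

Hence $\|\theta_n\|\ge1/50$.

*Step 2: comparison with a decaying function.* For any $\theta'$,

$$\theta_n=\big(1-R(S^*S)\big)\theta'+q(S^*S)S^*(y-S\theta').$$

On $[0,\Lambda]$ we have $zq(z)^2=|1-R(z)|\,|q(z)|\le2\tau/\Lambda$. Therefore

$$\frac1{50}\le2\|\theta'\|+\sqrt{2\tau/\Lambda}\;\|\mathcal Lu_{\theta'}\|_{L^2(0,\omega)}.\tag{11}$$

The choice $\theta'=0$ gives $\tau\ge c\Lambda/\omega$.

Next take $u_{\theta'}(x)=\sin(\rho x)/(\rho x)$ with $\rho\le\rho_0$. By (F1), (F2) and scaling, such a $\theta'$ exists, with

$$\|\theta'\|\le C\rho^{3/2},\qquad\|\mathcal Lu_{\theta'}\|\le C\rho^{-1/2}.$$

Let $\rho=\epsilon\rho_0$, with an absolute $\epsilon$ small enough that $2\|\theta'\|\le1/100$. Then (11) gives $\tau\ge c\Lambda\rho_0$. Combining the two choices,

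$$\tau\ge c\,\Lambda\max(\rho_0,1/\omega).\tag{12}$$

*Step 3: the curvature is large.* Maximizing (4) over $\|\theta\|=1$ gives $\int|\hat m_Q|^2\sigma\le1536\,\omega^{-5}\Lambda$. For $|\xi|\le1/\omega$ we have $|\hat m_Q(\xi)|\ge\cos1$. Thus

$$\Lambda\ge c\,\omega^5F(1/\omega).\tag{13}$$

If $\rho_0\le1/\omega$, then $F(1/\omega)\ge1/2$. Otherwise, concavity gives $F(1/\omega)\ge1/(2\omega\rho_0)$. In both cases (12) and (13) give $\tau\ge c\omega^4$. ∎

## C. Proof of Theorems 3 and 4

For the soft and bounded gate models, put $h(x)=N(x/b)$. Under matched stretch, $b\in[1/(2\kappa),3/(2\kappa)]$. In all three models the density of $h$ is a fixed power of $b$ times $\sigma_0(b\xi)$. Hence

$$c\,\mathbf 1_{[-3,3]}(\xi)\le\sigma(\xi)\le C(1+\xi^2)^{-2},\qquad\|h_\theta\|_{H^2(\mathbb R)}\le C\|\theta\|.$$

This gives $\Lambda\le C$ for the soft and bounded gate models. For model (2) it gives

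$$\|S^*r\|\le C\|(1+x^2)r\|_{L^2(0,\omega)},\qquad c\,\omega^4\le\Lambda\le C\omega^4.\tag{14}$$

The lower bound on $\Lambda$ is (13), whose proof did not use the normalization of $\sigma$.

Fix a real even Schwartz function $\varphi$ with spectrum in $[-2,2]$ and $\hat\varphi=1$ on $[-3/2,3/2]$. For bounded $v$, define

$$Pv=\varphi*v-(\varphi*v)(0)\cos x-(\varphi*v)'(0)\sin x.$$

Then $Pv$ satisfies the hypotheses of (F2) with $a=2$, and $\mathcal LPv=\varphi*\mathcal Lv$.

Fix $x_0\in[0,\omega]$ and put $\psi(x)=\sin(x_0-x)\mathbf 1_{[0,x_0]}(x)$. Duhamel's formula states that every $w\in H^2(0,\omega)$ satisfies

$$w(x_0)=\langle\psi,\mathcal Lw\rangle+w(0)\cos x_0+w'(0)\sin x_0.\tag{15}$$

All bounds below are uniform in $x_0$.

**Lemma 3.1** For every $\ell\ge1$ there is a function $g$ satisfying the hypotheses of (F2) with $a=2$, such that $|g^{(i)}(x)|\le C(1+|x|)$ for $i\le2$, and

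$$\|g/x^2\|_{L^2(\mathbb R)}\le C\ell^{-1/2},\qquad\|\psi-\mathcal Lg\|_{L^2(\mathbb R)}\le C\ell^{1/2}.$$

*Proof.* Let $\psi_\ell=\psi\mathbf 1_{x\ge\ell}$ and $v(x)=\int_{-\infty}^x\sin(x-x')\psi_\ell(x')\,dx'$. Then $v$ is bounded, $\mathcal Lv=\psi_\ell$, and $|v(x)|\le x\mathbf 1_{x\ge\ell}$. Put $g=Pv$.

For $i\le2$, the rapid decay of $\varphi$ gives $|g^{(i)}|\le C(1+|x|)$ everywhere, and $|g^{(i)}|\le C/\ell$ for $|x|\le\ell/2$. Because $g$ has a double zero at the origin, $|g/x^2|\le C/(\ell(1+x^2))$ for $|x|\le\ell/2$. Elsewhere $|g/x^2|\le C/|x|$. This proves the first norm bound.

Next, $|\hat\psi_\ell(\xi)|\le|\xi-1|^{-1}+|\xi+1|^{-1}$, so $\|\psi_\ell-\varphi*\psi_\ell\|\le C$. Also $\|\psi-\psi_\ell\|\le\sqrt\ell$. Since $\mathcal Lg=\varphi*\psi_\ell$, the second bound follows. ∎

We also use a duality estimate. Suppose $0\le R\le1$ and $zR(z)\le\lambda$ on $[0,\Lambda]$. Splitting $\Psi=S\vartheta+(\Psi-S\vartheta)$ gives, for all $\Psi$, $\vartheta$ and $d$,

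$$|\langle\Psi,SR(S^*S)d\rangle|\le\big(\lambda\|\vartheta\|+\sqrt\lambda\,\|\Psi-S\vartheta\|\big)\|d\|.\tag{16}$$

*Proof of Theorem 3*

For any $\bar\Lambda\ge\Lambda$, gradient descent with step $1/\bar\Lambda$ satisfies the conditions of (16) with $\lambda=\bar\Lambda/(n+1)$. For acceleration we use a Fejér polynomial, as in semi-iterative regularization [15]. With $T_m$ the Chebyshev polynomial of degree $m$, it is

$$R(z)=\frac{1-T_{n+1}(1-2z/\Lambda)}{2(n+1)^2z/\Lambda}.$$

It has degree $n$ and $R(0)=1$, and it satisfies the conditions with $\lambda=\Lambda/(n+1)^2$.

Take $\Psi=\psi$ for the two hard-coded models. For the soft model, $S\theta=(\mathcal Lh_\theta,h_\theta(0),h_\theta'(0))$ and $y=(0,1,0)$, and we take $\Psi=(\psi,\cos x_0,\sin x_0)$. By (15), the error at $x_0$ is $-\langle\Psi,R(SS^*)y\rangle$. For any $\theta_*$ and $\vartheta$, its absolute value is therefore at most

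$$\|\Psi\|\,\|y-S\theta_*\|+\big(\lambda\|\vartheta\|+\sqrt\lambda\,\|\Psi-S\vartheta\|\big)\|\theta_*\|.\tag{17}$$

Let $g$ be given by Lemma 3.1 with $\ell=1$.

*Model (2).* Choose $h_{\theta_*}=(\cos x-1)/x^2$ and $h_\vartheta=g/x^2$. Then $S\theta_*=y$. By (F1), (F2) and the lemma, $\|\theta_*\|$, $\|\vartheta\|$ and $\|\Psi-S\vartheta\|$ are all at most $C$. The error is thus at most $C(\lambda+\sqrt\lambda)$. Since $\Lambda\le C\omega^4$, both counts follow.

*The other two models.* Let $\zeta$ be the convolution of $\mathbf 1_{[-\omega,2\omega]}$ with $\frac12\varphi(\cdot/2)$. It has spectrum in $[-1,1]$, with $\|\zeta\|\le C\omega^{1/2}$ and $\|x\zeta\|\le C\omega^{3/2}$. On $[0,\omega]$, the function $\zeta-1$ and its first two derivatives are $O(\omega^{-3})$.

For the soft model, choose $h_{\theta_*}=\zeta\cos x$ and $h_\vartheta=\zeta g$. In model (6) the gate equals $x^2/(b^2+x^2)$, and we choose

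$$h_{\theta_*}=\zeta\,(1+b^2x^{-2})(\cos x-1),\qquad h_\vartheta=\zeta\,(1+b^2x^{-2})\,g.$$

All four functions have spectrum in $[-3,3]$. In both models,

$$\|\theta_*\|\le C\omega^{1/2},\quad\|\vartheta\|\le C\omega^{3/2},\quad\|y-S\theta_*\|\le C\omega^{-5/2},\quad\|\Psi-S\vartheta\|\le C.$$

Since $\|\Psi\|\le C\omega^{1/2}$, the bound (17) is at most $C(\omega^{-2}+\lambda\omega^2+\sqrt{\lambda\omega})$. As $\Lambda\le C$, both counts follow.

The constants are uniform over $|\omega-\omega_0|\le\omega_0/2$, and only an upper bound $\bar\Lambda$ was needed. So for the bounded gate, one step size serves this whole band. ∎

*Proof of Theorem 4*

Put $\eta=1/\Lambda$ and $\epsilon=2\pi\sigma(0)\eta=\mu\omega^{-4}$. By (14), $c\le\mu\le C$. For real $j\in[1,\omega^4]$, define on $\mathbb R$

$$U_j(x)=e^{-\epsilon jx_+^4},\qquad f_j=x_+^2U_j,\qquad\rho_j=(\epsilon j)^{1/4}\le C.$$

By scaling,

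$$\|f_j''\|+\|(1+x^2)U_j''\|\le C\rho_j^{-1/2},\qquad\|\partial_jf_j\|\le C\rho_j^{-5/2}/j\le C\omega^{5/2}j^{-13/8}.$$

We show that the functions $U_j$ form an approximate trajectory, and then sum its defects.

*Step 1: parameters for $U_j$.* The function $\varphi$ has integral one, and all its higher moments vanish. Let $v$ be bounded, with $v(0)=v'(0)=0$ and $v''''\in L^\infty$. Taylor's formula gives

$$\|Pv-v\|_{C^2(\mathbb R)}+\|(Pv-v)/x^2\|_{L^2(\mathbb R)}\le C\|v''''\|_\infty.\tag{18}$$

Here the second bound follows from the first and the double zero at the origin.

Set $\tilde\theta_0=0$. For integers $j\ge1$, let $\tilde\theta_j$ be the parameter that (F1) assigns to $P(U_j-1)/x^2$. The corresponding model output $\tilde u_j=1+P(U_j-1)$ satisfies

$$\|\tilde u_j-U_j\|_\infty\le C\rho_j^4,\qquad\mathcal L\tilde u_j=\varphi*\mathcal LU_j.\tag{19}$$

Define the defects $d_j=\tilde\theta_{j+1}-\tilde\theta_j+\eta S^*\mathcal L\tilde u_j$. By (18) and (14),

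$$\|d_0\|\le C\rho_1^{3/2}+\eta\sqrt{\Lambda\omega}\le C\omega^{-3/2}.$$

For $1\le j<n$, put $B_j=\rho_j^{-1/2}+\omega^{5/2}j^{-13/8}$, and note that $B_j\ge c$. The next two steps show that $\|d_j\|\le C\eta B_j$. Error terms are measured in $L^2$.

*Step 2: the increment.* Let $D=U_{j+1}-U_j=-\epsilon\int_j^{j+1}x_+^4U_a\,da$. Then $\|D''''\|_\infty\le C\epsilon$ and $D/x^2=-\epsilon\int_j^{j+1}f_a\,da$. By (18),

$$PD/x^2=-\epsilon f_j+O(\eta B_j).$$

The left side has spectrum in $[-2,2]$. Hence

$$\tilde\theta_{j+1}-\tilde\theta_j=-\eta\,\frac{\sigma(0)}{\sqrt\sigma}\,\mathbf 1_{[-2,2]}\,\hat f_j+O(\eta B_j).$$

The hypothesis on $\sigma_0$ gives $\big|\sigma(0)\sigma^{-1/2}\mathbf 1_{[-2,2]}-\sqrt\sigma\big|\le C\xi^2$. Using the bound on $\|f_j''\|$, we obtain

$$\tilde\theta_{j+1}-\tilde\theta_j=-\eta\sqrt\sigma\,\hat f_j+O(\eta B_j).\tag{20}$$

*Step 3: the gradient.* By (19) and Taylor's formula with integral remainder, $\mathcal L\tilde u_j-U_j$ is the convolution of $U_j''$ with a fixed, bounded, rapidly decreasing function. So (14) gives

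$$\|S^*(\mathcal L\tilde u_j-U_j)\|\le C\|(1+x^2)U_j''\|\le C\rho_j^{-1/2}.$$

For $\|\theta\|=1$, integration by parts on $(0,\infty)$ gives

$$\langle U_j,S\theta\rangle=\int f_jh_\theta+\int_0^\infty x^2U_j''h_\theta-\int_\omega^\infty U_j\,\mathcal L(x^2h_\theta).$$

The first term equals $\langle\sqrt\sigma\hat f_j,\theta\rangle$. The second is at most $C\rho_j^{-1/2}$ in absolute value. The third is at most $C\|(1+x^2)U_j\|_{L^2(\omega,\infty)}\le C\omega^{5/2}e^{-cj}$. Thus

$$S^*\mathcal L\tilde u_j=\sqrt\sigma\,\hat f_j+O(B_j).$$

Together with (20), this proves $\|d_j\|\le C\eta B_j$.

*Step 4: summation.* Subtracting the two recursions gives

$$\tilde\theta_n-\theta_n=\sum_{j<n}(1-\eta S^*S)^{n-1-j}d_j.$$

By (15), $(\tilde u_n-u_n)(x_0)=\langle\psi,S(\tilde\theta_n-\theta_n)\rangle$. Apply (16) to the $j$th term with $\lambda=1/(\eta(n-j))\ge c$. Take $h_\vartheta=g/x^2$ from Lemma 3.1 with $\ell=\max(1,\sqrt\lambda)$. The term is then at most $C\lambda^{3/4}\|d_j\|$. Therefore

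$$|(\tilde u_n-u_n)(x_0)|\le C\sum_{j=1}^{n-1}\frac{\eta\,(\eta j)^{-1/8}}{(\eta(n-j))^{3/4}}+C\sum_{j=0}^{n-1}\frac{\omega^{-3/2}(j+1)^{-13/8}}{(\eta(n-j))^{3/4}}.$$

Splitting each sum at $j=n/2$ bounds the right side by $C(\eta n)^{1/8}+C\omega^{3/2}n^{-3/4}$. Finally, (19) gives $\|\tilde u_n-U_n\|_\infty\le Cn/\omega^4$, and $U_n(\omega t)=e^{-\mu nt^4}$. This proves (7). ∎

## D. Proof of Theorem 5

*Proof of part (a)*

We use the polynomial dependence of iterates on a problem parameter, as in [16, 17]. We combine it with the low-degree approximation of monomials from [18, 19].

Let $Y$ be a sum of $n$ independent random signs. Since $\cos^n\alpha=\mathbf E\cos(Y\alpha)$, we have $v^n=\mathbf E\,T_{|Y|}(v)$. Put

$$m=\min\Big(n,\Big\lceil\sqrt{2n\log(16\sqrt E)}\,\Big\rceil\Big),\qquad\tilde R(z)=\mathbf E\,T_{\min(|Y|,m)}(1-\eta z).$$

Then $\tilde R(0)=1$, so $\tilde R(z)=1-z\tilde q(z)$ with $\deg\tilde q<m$. For $0\le z\le2/\eta$, Hoeffding's inequality gives

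$$|(1-\eta z)^n-\tilde R(z)|\le2\,\mathbf P(|Y|>m)\le\frac1{4\sqrt E}.$$

Let $\tilde\theta=\tilde q(S_\omega^*S_\omega)S_\omega^*y_\omega$. It follows that $\|S_\omega(\theta_n-\tilde\theta)\|\le\|y_\omega\|/(4\sqrt E)$.

Applying (8) to large multiples of $\theta$ gives $\|J\theta\|_{L^2}\|y_\omega\|\le\sqrt E\,\|S_\omega\theta\|$. Hence $\|u_{\theta_n}-u_{\tilde\theta}\|_{L^2}\le1/4$. This also holds if $y_\omega=0$, since then both parameters vanish.

The function $u_{\tilde\theta}$ is a polynomial in $\omega^2$ of degree at most $2m$. It therefore lies in a space $V\subset L^2(0,1)$ that does not depend on $\omega$ and has dimension at most $2m+1$. Let $\Pi$ be the orthogonal projection onto $V$.

If the error at frequency $\omega$ is at most $1/4$, then $\cos\omega t$ is within $1/2$ of $V$. Also $\|\cos\omega t\|^2\ge\frac12-\frac1{4\omega}\ge\frac38$. Thus $\|\Pi\cos\omega t\|^2\ge1/8$ at such frequencies.

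Plancherel's theorem for the cosine transform, applied to an orthonormal basis of $V$, gives

$$\int_0^\infty\|\Pi\cos\omega t\|^2\,d\omega=\frac\pi2\dim V.$$

The successful frequencies have measure at least $\Delta$, so $\Delta\le4\pi(2m+1)$. By the definition of $m$, this implies both $n\ge c\Delta$ and $n\ge c\Delta^2/\log E$. ∎

*Proof of part (b)*

Put $\gamma=\min(\Delta,\frac14\log E)$, so that $\log\Delta\le\gamma\le\Delta$. Use $L^2((0,1),e^{-2\gamma t}dt)$ as both the parameter space and the residual space. Define

$$\mathcal L_\omega=\partial_t^2+\omega^2,\qquad M=(\partial_t+\Delta)^2+\omega_0^2.$$

Let $u_\theta$ solve $Mu=\theta$ with $u(0)=1$ and $u_t(0)=0$. The loss is $\frac12\|r\|^2$, where $r=\mathcal L_\omega u_\theta$.

*Conditioning.* The operator $S_\omega$ is a causal convolution with transfer function

$$G(z)=\prod_\pm\frac{z\pm i\omega}{z+\Delta\pm i\omega_0}.$$

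Let $\operatorname{Re}z=\gamma$. In each factor, the numerator and denominator differ by at most $2\Delta$. Each denominator has modulus at least $\Delta$, so $|G|\le9$. One numerator has modulus at least $\omega\ge\Delta$, and the other at least $\gamma$, so $|1/G|\le9\Delta/\gamma$.

Neither $G$ nor $1/G$ has a pole in $\operatorname{Re}z>0$, so they define mutually inverse causal operators. By Plancherel's theorem, the two bounds control their norms on the weighted half-line. By causality, they also do so on $(0,1)$. With $\eta=1/81$, we obtain

$$\|r_n\|\le\exp\Big(-\frac{n\gamma^2}{81^2\Delta^2}\Big)\|r_0\|.\tag{21}$$

*Dynamic range.* The initial model is $p=e^{-\Delta t}\big(\cos\omega_0t+\frac\Delta{\omega_0}\sin\omega_0t\big)$. Since $Mp=0$,

$$|r_0|=\big|(\omega^2-\omega_0^2-\Delta^2)p-2\Delta p_t\big|\le7\omega_0\Delta e^{-\Delta t}.$$

Hence $\|r_0\|^2\le49\omega_0^2\Delta/2$. Duhamel's formula gives $\|u_\theta-\cos\omega t\|_\infty\le e^\gamma\|r\|/\omega$. Using $\omega\ge\omega_0/2$ and $98\Delta\le\Delta^2\le e^{2\gamma}$, we get

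$$\|u_\theta-\cos\omega t\|_\infty^2\,\|r_0\|^2\le98\Delta e^{2\gamma}\|r\|^2\le e^{4\gamma}\|r\|^2.\tag{22}$$

Since $e^{4\gamma}\le E$, condition (8) holds. By (21) and (22), the uniform error is at most $e^{-\gamma}\le1/4$ once $n\ge3\cdot81^2\Delta^2/\gamma$. ∎
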